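\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\Nat}{\mathrm{Nat}}
\newcommand{\Even}{\mathrm{Even}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\body}{\underline{B}}
\newcommand{\struct}{\Rrightarrow}
\newcommand{\steps}{\dashrightarrow}

\begin{document}
\title{A Reordering Approach to Structural Resolution for Non-overlapping Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Structural resolution evaluates a goal by term-matching as far as it can, and
only then instantiates the goal by unification. Fu and Komendantskaya showed that
it is operationally equivalent to SLD-resolution for logic programs that are
non-overlapping and productive.

We give a short proof of this result that treats both directions at once. For a
non-overlapping program, a finite derivation of either kind that ends in a
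term-matching normal form can be reordered into a derivation of \emph{both} kinds,
with the same final goal and answer. The proof is a single induction in which
term-matching steps are moved to the front and no unifier is recomputed. The three
equivalence theorems of Fu and Komendantskaya follow directly. For programs that
are also productive, the same construction applies to infinite derivations.

\keywords{Logic Programming, Structural Resolution, SLD-Resolution, Reduction Systems.}
\end{abstract}

\section{Introduction}
\label{introduction}

A step of SLD-resolution does two things: it instantiates the goal by a unifier,
and it replaces an atom by the body of a clause. Structural resolution
\cite{JKK15} performs them separately. A \emph{substitutional} step
$\hookrightarrow$ only instantiates. A \emph{term-matching} step $\to$ only
replaces, and it applies to atoms that are already instances of a clause head.
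Such atoms will be called \emph{redexes}. Term-matching has priority, so
$\hookrightarrow$ may be used only on a goal without redexes. Following Fu and
Komendantskaya \cite{FK15}, we call this strategy \emph{LP-Struct}, and we call
SLD-resolution \emph{LP-Unif} and write its steps as $\leadsto$.

\begin{example}\label{ex:nat}
The following program describes the natural numbers and the even numbers:
{\footnotesize
\begin{center}
\begin{tabular}{l@{\qquad}l}
$\kappa_1 :\ \Rightarrow \Nat(0)$ &
$\kappa_2 : \forall x.\, \Nat(x) \Rightarrow \Nat(\s(x))$\\
$\kappa_3 :\ \Rightarrow \Even(0)$ &
$\kappa_4 : \forall x.\, \Even(x) \Rightarrow \Even(\s(\s(x)))$
\end{tabular}
\end{center}}
\noindent LP-Unif has the successful reduction
{\footnotesize
\[\{\Even(y), \Nat(\s(y))\} \leadsto_{[0/y]} \{\Nat(\s(0))\}
  \leadsto \{\Nat(0)\} \leadsto \emptyset.\]}%
Splitting its first step in two gives
{\footnotesize
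\[\{\Even(y), \Nat(\s(y))\} \hookrightarrow_{[0/y]} \{\Even(0), \Nat(\s(0))\}
  \to \{\Nat(\s(0))\} \to \{\Nat(0)\} \to \emptyset.\]}%
This is not an LP-Struct reduction, because $\hookrightarrow$ is used while the
redex $\Nat(\s(y))$ is waiting.
\end{example}

There is a mismatch in the other direction too: after instantiating an atom,
LP-Struct need not reduce that atom next. Indeed the two strategies are not
equivalent in general. Section 4 of \cite{FK15} gives three equivalence theorems,
using two conditions. A program is \emph{non-overlapping} if no two heads have a
common instance, and \emph{productive} if $\to$ terminates. After the
\emph{realizability transformation}, which enforces both conditions, the
strategies succeed on the same queries (Theorem 9 there). For non-overlapping
programs they reach the same normal forms with the same answers (Theorem 10). For
non-overlapping productive programs they simulate each other, up to further
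term-matching steps (Theorem 11).

Two lines of earlier work are closest to ours.

-- The arguments in \cite{FK15} treat the three theorems, and the two directions
of each, separately, using nine lemmas in all. They split a $\leadsto$-step where
it stands. This suffices for Theorem 9, but for the other two theorems the
reordering that Example~\ref{ex:nat} calls for is not spelled out. The equivalence
is taken up again in \cite{FK15b,FK17}. Li \cite{Li17} also uses splitting, and
the stability of $\to$ under substitution, for a more liberal structural
resolution in which term-matching has no priority.

-- Permuting resolution steps is a classical technique: the Switching Lemma
\cite[\S 9]{Lloyd87} exchanges two adjacent steps of an SLD-refutation, at the
price of new unifiers and a renaming of the answer. Rewriting to normal form
between unification steps is familiar from normalizing narrowing \cite{Fay79}.

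We borrow both splitting and permuting. What shortens the proof is the
observation that the two mismatches have the same remedy. In a non-overlapping
program, the step that eventually removes a redex can be taken immediately, and
this changes no unifier. One induction then produces a reduction that obeys both
strategies, so that neither has to simulate the other.

Section~\ref{forms} fixes the reduction systems. Section~\ref{hoist} contains the
whole argument. Section~\ref{equiv} reads off the three theorems of \cite{FK15},
and adds a version for infinite reductions of non-overlapping productive programs,
whose proof is in the appendix. No lemma from the works above is assumed.

\section{Reduction Systems for LP}
\label{forms}

A \emph{program} $\Phi$ is a set of labelled clauses
$\kappa : \forall \underline{x}.\, \body \Rightarrow C$, where the \emph{head} $C$
is a first order atom and the \emph{body} $\body$ is a list of atoms. Variables of
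$\body$ that do not occur in $C$ are \emph{local}. A \emph{goal} $G, H, K$ is a
finite multiset of atoms, and a comma denotes multiset union. The next three
definitions are those of \cite{FK15}, with the program left implicit.

\begin{definition}[Reductions]
Each step selects an occurrence of an atom $A$ in the goal, and a copy
$\body \Rightarrow C$ of a clause of $\Phi$ with fresh variables.
\begin{itemize}
\item \textbf{Term-matching:} $G, A \to G, \sigma\body$, if $\sigma C \equiv A$
  and the \emph{matcher} $\sigma$ binds only variables of $C$.
\item \textbf{Unification:} $G, A \leadsto_\gamma \gamma G, \gamma\body$, if
  $\gamma$ is a most general unifier of $C$ and $A$.
\item \textbf{Substitutional:} $G, A \hookrightarrow_\gamma \gamma G, \gamma A$,
  if $\gamma$ is a most general unifier of $C$ and $A$.
\end{itemize}
\end{definition}

We adopt the usual conventions on variables. A $\to$-step \emph{introduces} the
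local variables of its copy, a $\hookrightarrow$-step introduces the variables of
$C$, and a $\leadsto$-step introduces both. Freshness means that the sets
introduced by different steps are disjoint from each other and from the variables
of the initial goal. Note that this condition does not depend on the order of the
steps. A unifier of $C$ and $A$ mentions only their variables, so it never
mentions a variable introduced by a later step.

When $C$ matches $A$, we take the matcher as the most general unifier. Any other
choice differs from it by a renaming, and merely renames the rest of the
reduction; if other choices are allowed, our results hold up to renaming. The
\emph{answer} of a finite reduction is the composite of its unifiers, restricted
to the variables of the initial goal. These identifications are also implicit in
\cite{FK15}, and they are needed because $\leadsto$ records bindings of clause
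variables that $\to$ discards.

A \emph{redex} is an instance of a head. Thus a goal is \emph{$\to$-normal}
exactly when it contains no redex.

\begin{definition}[LP-Unif and LP-Struct]
An \emph{LP-Unif reduction} is a sequence of $\leadsto$-steps. An \emph{LP-Struct
reduction} is a sequence of $\to$-steps and $\hookrightarrow$-steps that applies
$\hookrightarrow$ only to $\to$-normal goals and, if finite, ends in a
$\to$-normal goal. We write $G \leadsto^*_\theta K$, respectively
$G \struct_\theta K$, if there is such a reduction from $G$ to $K$ with answer
$\theta$.
\end{definition}

A finite LP-Struct reduction therefore has the shape
$\to^\mu \cdot \hookrightarrow \cdot \to^\mu \cdots \hookrightarrow \cdot \to^\mu$,
where $\to^\mu$ is reduction to $\to$-normal form. This is the stipulated meaning
of $(\to^\mu \cdot \hookrightarrow^1)^*$ in \cite{FK15}, where $\mu$ is replaced
by $\nu$ when $\to$ is known to terminate. That notation also admits the empty
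reduction from an arbitrary goal, which affects none of the statements below.

\begin{definition}[Non-overlapping and Productivity]
$\Phi$ is \emph{non-overlapping} if the heads of two distinct clauses never have a
common instance. It is \emph{productive} if there is no infinite sequence of
$\to$-steps.
\end{definition}

Non-overlapping enters the proofs only through the following observation.

\begin{itemize}
\item[$(*)$] \emph{Let $\Phi$ be non-overlapping, let $\body \Rightarrow C$ be a
copy of a clause, and let $\tau$ bind none of its local variables. Then $\tau C$
unifies with the head of no other clause, and the $\to$-step at $\tau C$ that
names the local variables as this copy does replaces $\tau C$ by $\tau\body$.}
\end{itemize}

\noindent Indeed, a unifier with another head would give a common instance of two
heads. The matcher of $C$ to $\tau C$ agrees with $\tau$ on the variables of $C$,
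and neither binds any other variable of $\body$.

\section{Hoisting Transformation}
\label{hoist}

Throughout this section $\Phi$ is non-overlapping; it need not be productive. We
first place the two strategies inside one class of reductions.

\begin{definition}[Paths]
A \emph{path} is a sequence of $\to$-steps and $\hookrightarrow$-steps in which no
$\hookrightarrow$-step selects a redex. Its \emph{trace} is the list of the
unifiers of its $\hookrightarrow$-steps. It is \emph{paired} if each
$\hookrightarrow$-step is immediately followed by a $\to$-step at the same atom. A
\emph{reordering} of a finite path is a path with the same initial and final
goals, length, trace and set of introduced variables.
\end{definition}

Every LP-Struct reduction is a path, and a reordering has the same answer as the
original. The next lemma lets us identify LP-Unif reductions with paired paths.

\begin{lemma}[Splitting]\label{split}
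A $\leadsto$-step at a redex amounts to a $\to$-step at that redex. A
$\leadsto_\gamma$-step at any other atom amounts to a
$\hookrightarrow_\gamma$-step followed by a $\to$-step at that atom. Both
correspondences hold in either direction and preserve answers.
\end{lemma}
\begin{proof}
By $(*)$, a step at a redex uses the clause whose head matches it, so its unifier
is the matcher. This binds only fresh variables of the head, and so changes
neither the other atoms nor the answer. At any other atom $A$ we have
$\gamma A \equiv \gamma C$, and $\gamma$ binds no local variable. By $(*)$, the
pairs of steps in question are exactly
$G, A \hookrightarrow_\gamma \gamma G, \gamma C \to \gamma G, \gamma\body$. \qed
\end{proof}

Now we show that a redex never has to wait.

\begin{lemma}[Hoisting]\label{hoisting}
Let $A$ be a redex. Every path from $G, A$ to a $\to$-normal goal $K$ has a
reordering that begins with a $\to$-step at $A$.
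\end{lemma}
\begin{proof}
Follow the given occurrence of $A$ along the path. All its instances are redexes,
so no $\hookrightarrow$-step selects it and it does not survive to $K$. Hence the
path has the form
\[ G, A \ \steps\ H, \theta A \ \to\ H' \ \steps\ K, \]
where the first segment selects only other atoms, $\theta$ is the composite of its
unifiers, and the displayed step selects $\theta A$. Write $A \equiv \sigma C$,
where $\body \Rightarrow C$ is a clause copy and $\sigma$ is the matcher. By
$(*)$, the displayed step uses this clause, so we may name the local variables of
the copy as that step does. They are introduced after the first segment, so
$\theta$ does not bind them, and $(*)$ gives $H' = H, \theta\sigma\body$. The
required reordering is
\[ G, A \ \to\ G, \sigma\body \ \steps\ H, \theta\sigma\body \ \steps\ K. \]
Its two segments consist of the same steps as before; the first now carries
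$\sigma\body$ along in place of $A$. \qed
\end{proof}

\begin{theorem}[Common Form]\label{common}
Suppose $\Phi$ is non-overlapping. Every path that ends in a $\to$-normal goal has
a reordering that is both paired and an LP-Struct reduction.
\end{theorem}
\begin{proof}
By induction on the length. The empty path needs no change. Let $G$ be the initial
goal of a nonempty path.

\noindent\emph{Case 1: $G$ contains a redex.} By Lemma~\ref{hoisting}, we may
assume that the first step is a $\to$-step. Keep it, and apply the induction
hypothesis to the rest.

\noindent\emph{Case 2: $G$ is $\to$-normal.} The first step is then a
$\hookrightarrow_\gamma$-step at some atom $A$, and it makes $\gamma A$ a redex.
By Lemma~\ref{hoisting}, applied from the second goal on, we may assume that the
second step is a $\to$-step at $\gamma A$. Keep these two steps, and apply the
induction hypothesis to the rest.

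In both cases the steps kept are permitted both in a paired path and in an
LP-Struct reduction. \qed
\end{proof}

\begin{example}
Hoisting the step at $\Nat(\s(y))$ in the second reduction of
Example~\ref{ex:nat} gives
{\footnotesize
\begin{center}
$\{\Even(y), \Nat(\s(y))\} \to \{\Even(y), \Nat(y)\}$\\
$\hookrightarrow_{[0/y]} \{\Even(0), \Nat(0)\} \to \{\Nat(0)\} \to \emptyset$.
\end{center}}
\noindent This is an LP-Struct reduction. Reading its second and third steps as
one, it is also an LP-Unif reduction.
\end{example}

\section{Operational Equivalence of LP-Struct and LP-Unif}
\label{equiv}

\begin{theorem}[Equivalence]\label{main}
Suppose $\Phi$ is non-overlapping and $K$ is $\to$-normal. Then
$G \leadsto^*_\theta K$ iff $G \struct_\theta K$.
\end{theorem}
\begin{proof}
By Lemma~\ref{split}, a reduction of either kind gives a path from $G$ to $K$ with
answer $\theta$. The reordering of Theorem~\ref{common} is an LP-Struct reduction
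and, by Lemma~\ref{split} again, an LP-Unif reduction. \qed
\end{proof}

Each equivalence theorem of \cite{FK15} now comes from a choice of $K$.

\begin{corollary}[{\cite[Theorem 10]{FK15}}]
Suppose $\Phi$ is non-overlapping. Then $G \leadsto^*_\theta K$ with $K$ in
LP-Unif normal form iff $G \struct_\theta K$ with $K$ in LP-Struct normal form.
\end{corollary}
\begin{proof}
For either strategy, $K$ admits no further step exactly when none of its atoms
unifies with a head. Such a $K$ is $\to$-normal, so Theorem~\ref{main} applies.
\qed
\end{proof}

\begin{corollary}[{\cite[Theorem 11]{FK15}}]
Suppose $\Phi$ is non-overlapping and productive.
\begin{enumerate}
\item If $G \leadsto H$, or more generally $G \leadsto^* H$, then $G \struct K$
  and $H \to^* K$ for some $K$.
\item If $G \struct H$, then $G \leadsto^* H$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1, productivity gives a $\to$-normal $K$ with $H \to^* K$. Then
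$G \leadsto^* K$ by Lemma~\ref{split}, and $G \struct K$ by Theorem~\ref{main}.
For 2, $H$ is $\to$-normal, so Theorem~\ref{main} applies. \qed
\end{proof}

For the remaining theorem, write $A[t]$ for the atom $A$ with $t$ as an additional
last argument. The \emph{realizability transformation} $F$ of \cite{FK15} replaces
each clause $\kappa : B_1, \ldots, B_m \Rightarrow C$ by
\[ \kappa : B_1[y_1], \ldots, B_m[y_m] \Rightarrow C[f_\kappa(y_1, \ldots, y_m)], \]
where the $y_i$ are distinct new variables and each clause has its own function
symbol $f_\kappa$.

\begin{corollary}[{\cite[Theorems 5 and 9]{FK15}}]
For every $\Phi$, the program $F(\Phi)$ is non-overlapping and productive, and in
it $\{A[y]\} \leadsto^* \emptyset$ iff $\{A[y]\} \struct \emptyset$.
\end{corollary}
\begin{proof}
Distinct heads carry distinct symbols $f_\kappa$, so they have no common instance.
Each $\to$-step lowers by one the total size of the last arguments in the goal, so
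$\to$ terminates. Apply Theorem~\ref{main} with $K = \emptyset$. \qed
\end{proof}

Since hoisting leaves the trace unchanged, it can also be repeated without end.
The trace of an LP-Unif reduction is that of its paired path, that is, the list of
unifiers of its steps at atoms that are not redexes.

\begin{theorem}[Infinite Reductions]\label{infinite}
Suppose $\Phi$ is non-overlapping and productive. Then the infinite LP-Unif
reductions from $G$ and the infinite LP-Struct reductions from $G$ have the same
set of traces.
\end{theorem}

The hypotheses of these theorems cannot simply be dropped.

\begin{example}
The program with clauses $\Rightarrow P(\mathrm{c})$ and
$\forall x.\, Q(x) \Rightarrow P(x)$, taken from \cite{FK15}, is productive but
overlapping. Here $\{P(y)\} \leadsto \emptyset$, whereas LP-Struct must move to
$\{Q(y)\}$ and stop. So Theorem~\ref{main} fails for this program.

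Adding $\forall x.\, P(x) \Rightarrow P(x)$ to Example~\ref{ex:nat} gives a
program that is non-overlapping but not productive. From $\{P(0), \Nat(y)\}$,
LP-Unif has an infinite trace that instantiates $y$ to $\s(\s(\cdots))$. LP-Struct
never reaches a $\to$-normal goal, so its trace is empty, and
Theorem~\ref{infinite} fails.
\end{example}

\section{Conclusions and Future Work}

For non-overlapping programs, LP-Struct reaches precisely those $\to$-normal goals
that LP-Unif reaches, with the same answers. The reason is that each strategy
restricts the order of the same two kinds of step, and hoisting meets both
restrictions together. The two conditions of \cite{FK15} play separate roles.
Non-overlapping justifies the reordering. Productivity supplies $\to$-normal
forms, and ensures that an infinite reordering makes progress. The type system of
\cite{FK15} is not needed for the equivalence, and we have not revisited the
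results about it.

The conditions are sufficient, but not necessary for each individual program:
listing a clause twice creates an overlap without changing any reduction. It would
be interesting to describe the overlaps for which the equivalence survives.

\begin{thebibliography}{9}

\bibitem{Fay79}
M.~Fay.
\newblock First-order unification in an equational theory.
\newblock In \emph{4th Workshop on Automated Deduction}, 1979.

\bibitem{FK15}
P.~Fu and E.~Komendantskaya.
\newblock A type-theoretic approach to structural resolution.
\newblock arXiv:1506.06166, 2015.

\bibitem{FK15b}
P.~Fu and E.~Komendantskaya.
\newblock A type-theoretic approach to resolution.
\newblock In \emph{LOPSTR}, 2015. arXiv:1510.04661.

\bibitem{FK17}
P.~Fu and E.~Komendantskaya.
\newblock Operational semantics of resolution and productivity in Horn clause logic.
\newblock \emph{Formal Aspects of Computing}, 2017. arXiv:1604.04114.

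\bibitem{JKK15}
P.~Johann, E.~Komendantskaya, and V.~Komendantskiy.
\newblock Structural resolution for logic programming.
\newblock In \emph{Technical Communications of ICLP}, 2015. arXiv:1507.06010.

\bibitem{Li17}
Y.~Li.
\newblock Structural resolution with co-inductive loop detection.
\newblock arXiv:1703.08336, 2017.

\bibitem{Lloyd87}
J.~W.~Lloyd.
\newblock \emph{Foundations of Logic Programming}.
\newblock Springer, 2nd edition, 1987.

\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{infinite}}

As usual, we assume that an infinite reduction leaves infinitely many variables
unused. By Lemma~\ref{split}, it suffices to turn any infinite path into an
infinite paired LP-Struct reduction with the same initial goal and trace. By
productivity, the given path has infinitely many $\hookrightarrow$-steps.

First we extend hoisting to an infinite path from $G, A$, where
$A \equiv \sigma C$ is a redex. If some step selects the given occurrence of $A$,
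the proof of Lemma~\ref{hoisting} applies unchanged. If no step does, we insert the
step $G, A \to G, \sigma\body$ at the front, with unused local variables, and carry
$\sigma\body$ along in place of $A$ for ever. (We draw these variables from one
half of the unused ones, so that infinitely many remain.) Either way we obtain an
infinite path with the same trace that begins with a $\to$-step at $A$.

Now run the construction in the proof of Theorem~\ref{common} without end. Each
round appends one or two steps to a finished prefix, and that prefix followed by
the remaining path still has the original trace. By productivity, Case 1 cannot
occur infinitely often in succession. So Case 2 occurs infinitely often, and each
time it transfers the next unifier of the trace to the prefix. The union of the
prefixes is therefore an infinite paired LP-Struct reduction with the original
trace. \qed

\end{document}
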